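# Fast Swap Regret for Exp-Concave Losses without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study swap regret minimization over a convex subset of $\mathbb R^d$ when the losses are Lipschitz and exp-concave, but possibly non-smooth. Even for strongly convex losses, the best known bound over $n$ rounds was $\tilde O(n^{d/(d+1)})$. On an interval this is $\sqrt n$, which can be attained with no curvature at all, and the fast rate $n^{1/3}$ was known only under smoothness. We show that smoothness is not needed. Our algorithms attain $\tilde O(n^{1/3})$ on an interval and $\tilde O(n^{(2d-1)/(2d+1)})$ in every fixed dimension. The bounds hold for the learner's distributions and, with high probability, for its sampled actions. The first algorithm also controls a stronger quantity, which charges each action the largest regret it has ever held. For that quantity we prove that our exponent is minimax optimal in every dimension.

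## 1 Introduction

A learner and an adversary interact for $n$ rounds over a compact convex set $K\subset\mathbb R^d$. In round $t$ the learner announces a finitely supported distribution $p_t$ on $K$. The adversary then chooses a convex loss $f_t:K\to\mathbb R$, an action $x_t\sim p_t$ is drawn, and the learner observes $f_t$.

Static regret compares the learner with one fixed action. *Swap regret* allows every action to be replaced in hindsight by an action of its own:
$$
S_n:=\sum_{x}\ \max_{u\in K}\ \sum_{t:\,x_t=x}\big(f_t(x)-f_t(u)\big).
$$
This is the notion that governs calibration and convergence to correlated equilibria. Its distributional version is the *full swap regret* of Fishelson et al. (2025),
$$
S_n^{\rm full}:=\sum_{x}\ \max_{u\in K}\ \sum_{t=1}^n p_t(x)\big(f_t(x)-f_t(u)\big).
$$
We also consider the *peak swap regret*, in which each action is evaluated at its own worst time:
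$$
S_n^{\rm peak}:=\sum_{x}\ \max_{u\in K,\ 0\le\tau\le n}\ \sum_{t=1}^{\tau} p_t(x)\big(f_t(x)-f_t(u)\big)\ \ge\ S_n^{\rm full}.
$$

For static regret, curvature alone improves the rate from $\sqrt n$ to $\log n$ (Hazan et al., 2007). This covers losses with kinks, such as the hinge, absolute and quantile losses with a ridge penalty.

For swap regret, the known fast rates also need smoothness. The learner pays roughly $\log n$ for each distinct action it uses, so it rounds its decisions to a grid. Rounding by $h$ costs $h^2$ per round for a smooth loss, but it costs $h$ at a kink. The resulting rates are listed below, up to logarithms.

| Lipschitz losses | $d=1$ | general $d$ | Reference |
|---|---|---|---|
| strongly convex and smooth | $n^{1/3}$ | $n^{d/(d+2)}$ | Fishelson et al. (2025) |
| strongly convex | $n^{1/2}$ | $n^{d/(d+1)}$ | Fishelson et al. (2025) |
| convex | $n^{1/2}$ | | Hu et al. (2026) |
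| exp-concave or strongly convex | $n^{1/3}$ | $n^{(2d-1)/(2d+1)}$ | this paper |

Thus, even on an interval, it was not known whether curvature helps at all in the absence of smoothness. We show that it does. Our contributions are as follows.

- We give a deterministic algorithm with $S_n^{\rm full}\le S_n^{\rm peak}=\tilde O(n^{(2d-1)/(2d+1)})$ for Lipschitz exp-concave losses (Theorem 1). This lowers the best known exponent in every dimension and matches the smooth rate when $d=1$.
- We prove a matching lower bound for $S_n^{\rm peak}$ (Proposition 7). For this quantity, smoothness changes the minimax exponent exactly when $d\ge2$.
- We attain the same upper bound for $S_n$ with high probability, against adaptive adversaries (Theorem 9).

Both algorithms solve one linear program of size $\mathrm{poly}(n)$ per round. We do not prove a matching lower bound for $S_n$ or $S_n^{\rm full}$; see Section 5.

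## 2 Related Work

Foster and Vohra (1997) connect calibration with correlated equilibria. Blum and Mansour (2007) reduce swap regret to static regret for finitely many actions, and Stoltz and Lugosi (2007) treat compact action sets. Dagan et al. (2024) and Peng and Rubinstein (2024) handle very large action sets, with a horizon that is exponential in the inverse accuracy. We work in the complementary regime of fixed $d$.

Fishelson et al. (2025) is the closest work. They combine the Blum–Mansour reduction with rounding to a net, and obtain the first two rows of the table for $S_n^{\rm full}$. Luo et al. (2025) and Okoroafor (2026) obtain $\tilde O(n^{1/3})$ for classes of proper losses with binary outcomes. There the expected loss grows at most quadratically around its minimizer, in a suitable parametrization, so rounding again has a second-order cost.

Hu et al. (2026) prove $\tilde O(\sqrt n)$ swap regret for convex Lipschitz losses on an interval by using grids of many scales at once. We borrow from them the idea of matching the scale of the grid to the shape of the loss. What we add is a way to use many more actions than the target regret, without paying a constant for each of them.

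Choosing $p_t$ by a minimax argument, so that a family of bets cannot gain capital, is the method of defensive forecasting (Vovk et al., 2005) and of Lee et al. (2022). The product update in Lemma 4 is that of Cesa-Bianchi et al. (2007). Swaps that depend on time, as in $S_n^{\rm peak}$, are in the spirit of Lehrer (2003).

## 3 Performance guarantees for full swap regret

Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm and *dyadic* means an integer power of two. After rescaling the domain and the losses, we may assume the following.

- **A1.** $K\subseteq[0,1]^d$ has diameter $1$.
- **A2.** Each $f_t$ lies in the class $\mathcal F$ of convex $1$-Lipschitz functions on $K$.
- **A3.** Each $e^{-\alpha f_t}$ is concave, for a known $\alpha\in(0,1]$.

A loss that is $H$-strongly convex and $G$-Lipschitz in the Euclidean norm is $H/G^2$-exp-concave, so such losses are covered. The notation $O(\cdot)$ hides dependence on $d$ and $\alpha$. Proofs omitted from this section are in Appendix A.

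**Theorem 1.** *Under A1–A3, there is a deterministic choice of $p_1,\dots,p_n$ such that, against every adversary,*
$$
S_n^{\rm full}\le S_n^{\rm peak}=O\Big(n^{\frac{2d-1}{2d+1}}(\log n)^{\frac4{2d+1}}\Big).
$$

### 3.1 Proof strategy for Theorem 1

By the minimax theorem, we may design the learner as if it knew the expected loss $F$ of the coming round. It wants an action within $O(\varepsilon)$ of $\min F$. A full $\varepsilon$-grid has $\varepsilon^{-d}$ points, and we want to pay for only $\varepsilon^{1/2-d}$ of them.

Look at the set of near-minimizers of $F$. If its diameter is at least $\sqrt\varepsilon$, it crosses a wall of the cubical grid of side $\sqrt\varepsilon$. These walls can be discretized with $O(\varepsilon^{1/2-d})$ points, and exp-concavity bounds the price of each point by $O(\log n)$.

If the diameter is some $D<\sqrt\varepsilon$, we need the walls of a finer grid, and these have too many points. However, $F$ then grows with slope about $\varepsilon/D$ away from its minimizer. After an action has served about $(D/\varepsilon)^2$ such rounds, this slope outweighs the fluctuations of the losses and no distant swap is profitable. From then on, the action's regret is of the same order as its rounding cost.

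The difficulty is that the adversary can abandon each action before this happens. We therefore cap the probability of each action by a small fraction of the mass it has already received. No single round can then dominate its history. Mass that does not fit under the cap is passed to an action of accuracy $2\varepsilon$. The caps grow geometrically, so this overflow is affordable.

### 3.2 Regret Analysis

**Definition 2.** A point $x\in K$ is *$\varepsilon$-good* for $F\in\mathcal F$ if $F(x)\le\min F+3\varepsilon$. It is *$(\varepsilon,D)$-good* if, in addition, $F(u)\ge F(x)+\varepsilon$ for all $u\in K$ with $\|u-x\|\ge7D$.

For dyadic $\varepsilon\le D\le1$, consider the walls $\{x\in[0,1]^d:x_r=iD\}$, where $r\in[d]$ and $0\le i\le 1/D$. Cut each wall into $(d-1)$-dimensional cubes of side $\varepsilon$, and pick a point of $K$ from each cube that meets $K$. The resulting set $\mathcal N(\varepsilon,D)$ satisfies
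$$
|\mathcal N(\varepsilon,D)|\le 2d\,\varepsilon^{1-d}/D. \tag{1}
$$

**Lemma 3 (rounding to a wall).** *Let $\varepsilon\le W\le1/2$ be dyadic, and let $a$ minimize $F\in\mathcal F$. There are a dyadic $D\in[\varepsilon,W]$ and an $\varepsilon$-good point $y\in\mathcal N(\varepsilon,D)$. If $D<W$, then $y$ is $(\varepsilon,D)$-good, $\|y-a\|\le3D$, and*
$$
F(u)\ge F(a)+\varepsilon\|u-a\|/D\qquad\text{whenever }\|u-a\|\ge2D. \tag{2}
$$

**States and tests.** Our algorithms randomize over a finite set of *states*, each located at a point of $K$. Several states may share a point. Since a maximum of sums is at most the sum of the maxima, it suffices to bound the regret of each state separately and add the bounds.

A *test* on a state located at $x$ is a triple $(u,b,\gamma)$. It has stake $\gamma>0$ and payoff
$$z(f)=f(x)-f(u)-b.$$
Let $\varepsilon_*$ be the smallest accuracy used by the algorithm, and let $U\subseteq K$ be an $(\varepsilon_*/4)$-net of size $O(\varepsilon_*^{-d})$. We use two families of tests, with $\varepsilon_*\le\varepsilon\le D\le1$ and $\kappa\le1$.

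- The *$\varepsilon$-tests* are $(u,\,3\varepsilon,\,\alpha/10)$ for $u\in U$.
- The *$(\varepsilon,D,\kappa)$-tests* are $\big(u,\,b,\,\varepsilon/(400\kappa D^2)\big)$ for $u\in U$ with $\|u-x\|\le9D$. Here $b=3\varepsilon$ if $\|u-x\|<7D$, and $b=-\varepsilon$ otherwise.

If $x$ is $\varepsilon$-good for $F$, every test of the first family has $z(F)\le0$. If $x$ is $(\varepsilon,D)$-good, the same holds for the second family. On $\mathcal F$, the payoffs of the two families satisfy $|z|\le4$ and $|z|\le10D$ respectively.

Before round $t$, the algorithm declares which families are active and specifies a polytope $P_t$ of distributions on states. Let $q_t(s)$ be the weight given to state $s$. In this section $q_t=p_t$, and in Section 4 it is the indicator of the sampled state. We always ensure that $q_t(s)\le\kappa$ while the $(\varepsilon,D,\kappa)$-tests of $s$ are active.

**Lemma 4 (passing all tests).** *Suppose that in every round, for every $F\in\mathcal F$, some $p\in P_t$ is supported on states whose active tests all have $z(F)\le0$. Let $m$ be the number of tests. Then $p_t\in P_t$ can be chosen by linear programming so that, for every test on every state $s$ and every $\tau\le n$,*
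$$
\sum_{t\le\tau,\ \rm active}q_t(s)\Big(z(f_t)-\gamma\,q_t(s)\,z(f_t)^2\Big)\le L/\gamma. \tag{3}
$$
*For $q_t=p_t$, this holds with $L=\log m$. For sampled states, it holds with probability at least $1-\delta$ and $L=\log(m/\delta)$.*

In the next two lemmas, fix a state at $x$, one family of its tests satisfying (3), and a time $\tau$. Summing over the rounds $t\le\tau$ in which the family is active, write
$$
N=\sum_t q_t(s),\qquad G(v)=\sum_t q_t(s)\big(f_t(x)-f_t(v)\big).
$$

**Lemma 5 (using curvature).** *For the $\varepsilon$-tests, $G(v)\le16\varepsilon N+20L/\alpha$ for all $v\in K$.*

**Lemma 6 (excluding distant swaps).** *For the $(\varepsilon,D,\kappa)$-tests, let $\Gamma=400\kappa LD^2/\varepsilon$. Then, for $v\in K$,*
$$
G(v)\le
\begin{cases}
\tfrac72\varepsilon N+\Gamma, & \|v-x\|\le8D,\\[4pt]
\dfrac{\|v-x\|}{8D}\Big(\Gamma-\tfrac12\varepsilon N\Big), & \|v-x\|\ge8D.
\end{cases}
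$$

**The algorithm.** Fix $J\ge1$. Let $\varepsilon_j=2^{-j}$, $W_j=2^{-\lceil j/2\rceil}$ and $\varepsilon_*=\varepsilon_J$. States are of two kinds, called *flat* and *sharp*. Level $0$ has one flat state, located anywhere. Level $j\in[J]$ has

- a flat state at each point of $\mathcal N(\varepsilon_j,W_j)$;
- a sharp state of scale $D$ at each point of $\mathcal N(\varepsilon_j,D)$, for each dyadic $D\in[\varepsilon_j,W_j)$.

Write $\varepsilon_s$ and $D_s$ for the parameters of state $s$, and let $N_t(s)=\sum_{i\le t}p_i(s)$. Flat states have cap $c_t(s)=1$. Sharp states have cap
$$
c_t(s)=\min\Big\{1,\ \varepsilon_*^2+\frac{N_{t-1}(s)}{M_s}\Big\},\qquad M_s=1600\,L\,(D_s/\varepsilon_s)^2.
$$

A flat state carries the $\varepsilon_s$-tests, which are always active. A sharp state carries the $(\varepsilon_s,D_s,\kappa)$-tests for every dyadic $\kappa\in[\varepsilon_*^2,1]$, and these are active as long as $c_t(s)\le\kappa$.

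The polytope $P_t$ consists of the distributions $p$ with $p(s)\le c_t(s)$ for all $s$ and
$$
\sum_s\varepsilon_s\,p(s)\ \le\ \varepsilon_*+\sum_{s:\,c_t(s)<1}2\varepsilon_s\,\frac{p(s)}{c_t(s)}. \tag{4}
$$
The learner chooses $p_t$ as in Lemma 4.

**Proof of Theorem 1.** Choose $J$ so that $\varepsilon_*$ is of order $(\log^2n/n)^{2/(2d+1)}$. By (1), there are $O(\varepsilon_*^{1/2-d})$ flat states and $O(\varepsilon_*^{-d})$ sharp states. Hence $L=O(\log n)$.

*The hypothesis of Lemma 4.* Fix $F\in\mathcal F$. At each level $j\ge1$, Lemma 3 gives a state $s_j$ whose tests all have $z(F)\le0$. The state $s_0$ at level $0$ has this property by A1 and A2.

Distribute one unit of mass over $s_J,s_{J-1},\dots,s_0$ in that order, filling each state to its cap before moving on. All the mass is placed, since $s_0$ has cap $1$. Let $i$ be the smallest level that receives positive mass. The left side of (4) is then at most $\varepsilon_i$. If $i=J$, this proves (4). Otherwise $p(s_{i+1})=c_t(s_{i+1})<1$, so the right side contains the term $2\varepsilon_{i+1}=\varepsilon_i$. In both cases $p\in P_t$.

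*Flat states.* By Lemma 5, the peak regret of a flat state is at most $16\varepsilon_sN_n(s)+20L/\alpha$.

*Sharp states.* Fix $\tau\ge1$, and let $\kappa$ be the smallest dyadic number with $\kappa\ge c_\tau(s)$. Caps never decrease, so the tests with this $\kappa$ were active in all rounds up to $\tau$. Since $\kappa\le2c_\tau(s)$ and $D_s^2\le\varepsilon_s$,
$$
\Gamma\le\frac{800LD_s^2}{\varepsilon_s}\Big(\varepsilon_*^2+\frac{N_\tau(s)}{M_s}\Big)\le800L\varepsilon_*^2+\tfrac12\varepsilon_sN_\tau(s).
$$
Substitute this in Lemma 6, and use $\|v-x\|\le1$ and $D_s\ge\varepsilon_*$. The peak regret of $s$ is at most $4\varepsilon_sN_n(s)+800L\varepsilon_*$.

Adding over all states gives
$$
S_n^{\rm peak}\le16\sum_s\varepsilon_sN_n(s)+O\big(L\,\varepsilon_*^{1/2-d}\big). \tag{5}
$$

*The rounding cost.* Consider a sharp state and a round with $c_t(s)<1$, and put $r_t=p_t(s)/c_t(s)\le1$. In this round the quantity $\varepsilon_*^2+N_{t-1}(s)/M_s$ is multiplied by $1+r_t/M_s\ge e^{r_t/(2M_s)}$. It starts at $\varepsilon_*^2$ and is below $2$ just after the last such round. Therefore
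$$
\sum_{t:\,c_t(s)<1}r_t\le2M_s\log(2/\varepsilon_*^2)=O(M_s\log n).
$$
Moreover, by (1),
$$
\sum_{s\ \rm sharp}\varepsilon_sM_s
=O\Big(\sum_{j\le J}\ \sum_{D<W_j}\frac{\varepsilon_j^{1-d}}{D}\cdot\frac{LD^2}{\varepsilon_j}\Big)
=O\Big(L\sum_{j\le J}\varepsilon_j^{-d}W_j\Big)
=O\big(L\,\varepsilon_*^{1/2-d}\big).
$$
Summing (4) over the rounds and substituting in (5), we get
$$
S_n^{\rm peak}=O\big(n\varepsilon_*+\varepsilon_*^{1/2-d}\log^2n\big).
$$
The choice of $\varepsilon_*$ completes the proof. ∎

**Proposition 7 (Lower bound).** *Let $K=[0,1]^d$. There is an oblivious random sequence of $1/(2d)$-strongly convex losses, satisfying A2 and A3 with $\alpha=1/(2d)$, on which every learner has*
$$
\mathbb E\,S_n^{\rm peak}=\Omega\big(n^{\frac{2d-1}{2d+1}}\big).
$$

So Theorem 1 is minimax optimal for peak swap regret, up to logarithmic factors.

**Remark 8 (When smoothness matters).** Suppose that $K=[0,1]^d$ and the losses are also $\beta$-smooth. Rounding a minimizer without bias to a grid of side $h$ shows that some grid point is $\beta dh^2$-good. Use only flat states on this grid, and apply the minimax step of Lemma 4 to the convex class of $\beta$-smooth members of $\mathcal F$. Lemma 5 gives $S_n^{\rm peak}=O(\beta nh^2+h^{-d}\log n)$, which is $\tilde O(n^{d/(d+2)})$ for the best $h$. This exponent equals $(2d-1)/(2d+1)$ when $d=1$, where the losses of Proposition 7 are quadratic. It is strictly smaller when $d\ge2$.

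## 4 Performance guarantees for sampled actions

Theorem 1 does not by itself control $S_n$. An action that is sampled only once can have constant regret, and there are too many sharp states to pay this for each. A different way of introducing new actions gives the same exponent.

**Theorem 9.** *Under A1–A3, for every $\delta\in(0,1)$ there is an algorithm such that, against every adaptive adversary, with probability at least $1-\delta$,*
$$
S_n=O\Big(n^{\frac{2d-1}{2d+1}}\big(\log(n/\delta)\big)^{\frac6{2d+1}}\Big).
$$

We arrange the actions in ordered groups and introduce them one at a time within each group. A new action first serves rounds for which it is only moderately accurate, until its distant swaps have become unprofitable. The adversary can then abandon at most one unfinished action per group. The next lemma, proved in Appendix B, supplies the groups.

**Lemma 10 (ordered groups).** *Let $W\le1/2$ be dyadic, $\varepsilon=W^2$ and $\ell=\log(1/W)$. There is a family of groups, each an ordered list of points of $K$ with parameters $D\in[\varepsilon,W/2]$ and $\rho\in[\varepsilon W/D,\,W]$, with the following properties.*

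1. *There are $O(W^{1-2d}\ell^2)$ groups, and $\sum_{\rm groups}D\cdot|{\rm group}|=O(\varepsilon^{1-d}\ell^2)$.*
2. *For each $F\in\mathcal F$, either $\mathcal N(\varepsilon,W)$ contains an $\varepsilon$-good point, or some group contains an $(\varepsilon,D)$-good point $y$ such that $y$ and all points before it are $(\rho,W)$-good.*

**Proof of Theorem 9.** Let $w=(\log^3(n/\delta)/n)^{1/(2d+1)}$. The claim is that $S_n=O(nw^2)$, which is trivial if $w>1/2$. Otherwise take a dyadic $W\in(w/2,w]$ and set $\varepsilon_*=\varepsilon=W^2$.

*The algorithm.* Place a flat state, carrying the $\varepsilon$-tests, at each point of $\mathcal N(\varepsilon,W)$. Place one further state at each entry of each group. Call such a state *trained* once it has been sampled
$$M=\lceil800L(W/\rho)^2\rceil$$
times. It carries the $\rho$-tests and the $(\rho,W,1)$-tests, which are always active. It also carries the $(\varepsilon,D,1)$-tests, which are active only after it is trained.

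Let $P_t$ consist of all distributions supported on the flat states, the trained states, and the first untrained state of each group.

Lemma 10 verifies the hypothesis of Lemma 4. In its first case, respond with the flat state. In its second case, respond with $y$ if $y$ is trained. If not, respond with the first untrained state of the group, which is $y$ or comes before $y$. We now work on the event (3), with $L=O(\log(n/\delta))$. Note that in each group
$$
\rho M=O(LW^2/\rho)=O(LD/W). \tag{6}
$$

*Flat and untrained states.* By Lemma 5 and (1), the flat states contribute $O(\varepsilon n+LW^{1-2d})$ in total. In each group, at most one untrained state has ever been sampled. By Lemma 5 and (6), its regret is at most $16\rho M+20L/\alpha=O(L)$.

*Trained states.* Consider a trained state at $x$ that has been sampled $N\ge M$ times. Its $(\rho,W,1)$-tests have $\Gamma=400LW^2/\rho\le\rho N/2$. By Lemma 6, every swap to a point at distance at least $8W$ from $x$ has non-positive gain.

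Now let $\|v-x\|\le8W$, and split the gain of $v$ at the time when training ends. By the first case of Lemma 6 and (6), the gain during training is at most
$$
\tfrac72\rho M+400LW^2/\rho=O(LD/W).
$$
After training the $(\varepsilon,D,1)$-tests are active. In both cases of Lemma 6, the remaining gain is at most
$$
\tfrac72\varepsilon N+\frac WD\cdot\frac{400LD^2}{\varepsilon}=\tfrac72\varepsilon N+400LD/W.
$$

Summing over all states with the first part of Lemma 10 gives
$$
S_n=O\big(W^2n+L\ell^2W^{1-2d}\big)=O(nw^2).\qquad∎
$$

**Remark 11 (Correlated equilibria).** Consider a game in which each player's loss satisfies A1–A3 as a function of that player's own action. If all players run this algorithm, the empirical distribution of play is, with high probability, an $\eta$-approximate correlated equilibrium after $\tilde O(\eta^{-d-1/2})$ rounds. For scalar actions this is $\tilde O(\eta^{-3/2})$ rounds, where the earlier rates give $\tilde O(\eta^{-2})$.

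## 5 Conclusion and further discussions

We showed that curvature alone gives fast rates for swap regret. On an interval, exp-concave losses admit the $\tilde O(n^{1/3})$ rate previously known under smoothness. In dimension $d$, the exponent drops from $d/(d+1)$ to $(2d-1)/(2d+1)$, and this is optimal for peak swap regret.

The exact minimax exponents of $S_n$ and $S_n^{\rm full}$ are not determined here. By Proposition 7, any further polynomial improvement for $S_n^{\rm full}$ must let actions accumulate regret and cancel it later. Such cancellation does give a polynomial saving for $\ell_1$ calibration (Dagan et al., 2025), and it would be interesting to combine it with our construction. A second question is whether the linear program can be replaced by a first-order update.

## Appendix A: Proofs for Section 3

**Proof of Lemma 3.** Let $A=\{x\in K:F(x)\le F(a)+2\varepsilon\}$, a compact convex set. Some point of $K$ is at distance at least $1/2$ from $a$. Moving towards it and using the Lipschitz property shows that $\operatorname{diam}A\ge\varepsilon$.

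Let $D$ be the largest dyadic number that is at most $\min\{\operatorname{diam}A,W\}$. Some coordinate projection of $A$ is a closed interval of length at least $D$, so $A$ meets a wall. Hence some $y\in\mathcal N(\varepsilon,D)$ lies within $\varepsilon$ of $A$, and $F(y)\le F(a)+3\varepsilon$.

If $D<W$, then $\operatorname{diam}A<2D$, so $\|y-a\|\le2D+\varepsilon\le3D$. Let $\|u-a\|\ge2D$. The point of the segment $[a,u]$ at distance $2D$ from $a$ lies outside $A$, and convexity gives (2). Finally, $\|u-y\|\ge7D$ implies $\|u-a\|\ge4D$, and then $F(u)\ge F(a)+4\varepsilon\ge F(y)+\varepsilon$. ∎

**Proof of Lemma 4.** Give each test $i$, on state $s_i$, an initial capital $\Phi_i=1$. In each round where it is active, multiply $\Phi_i$ by $1+\gamma_iq_t(s_i)z_i(f_t)$. We have $|\gamma_iq_t(s_i)z_i|\le2/5$ for the first family of tests and $|\gamma_iq_t(s_i)z_i|\le1/40$ for the second. In particular, capitals stay positive.

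With the capitals held before round $t$, define
$$
B(p,f)=\sum_{i\ \rm active}\Phi_i\,\gamma_i\,p(s_i)\,z_i(f).
$$
This is linear in $p$ and affine in $f$. It depends only on differences of the values of $f$ on the finite set $V$ formed by $U$ and the locations of the states.

A vector $(f_v)_{v\in V}$ is the restriction of a member of $\mathcal F$ exactly when there are vectors $g_v$ with
$$
\|g_v\|_1\le1,\qquad f_w\ge f_v+\langle g_v,w-v\rangle\quad\text{for all }v,w\in V.
$$
For one direction, take subgradients of the convex $1$-Lipschitz extension $x\mapsto\min_{y\in K}f(y)+\|x-y\|$. For the other, take the maximum of the affine functions on the right. After one value is fixed to zero, these vectors therefore form a polytope.

By hypothesis, $\max_f\min_{p\in P_t}B(p,f)\le0$. The minimax theorem gives $p_t\in P_t$ with $B(p_t,f)\le0$ for all $f\in\mathcal F$. Dualizing the maximum over $f$ turns the search for $p_t$ into a linear program. Its size is polynomial in $|V|$ and the number of states, and both are $O(n)$ in our algorithms.

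If $q_t=p_t$, the total capital never increases, so $\Phi_i\le m$ at all times. If states are sampled, the total capital is a non-negative supermartingale, because $f_t$ is chosen before the draw. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $m/\delta$. Taking logarithms and using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives (3). ∎

**Proof of Lemma 5.** Let $w=(x+v)/2$, and take $u\in U$ within $\varepsilon/4$ of $w$. Fix a round and put $g=f_t(x)-f_t(v)\in[-1,1]$. By A3,
$$
f_t(x)-f_t(w)\ge\frac1\alpha\log\frac{1+e^{\alpha g}}2=\frac g2+\frac1\alpha\log\cosh\frac{\alpha g}2\ge\frac g2+\frac{\alpha g^2}{10}.
$$
With $\gamma=\alpha/10$, the test at $u$ therefore has payoff
$$z\ge z_0:=g/2+\gamma g^2-4\varepsilon.$$
We have $z_0^2\le g^2+32\varepsilon$. The map $y\mapsto y-\gamma y^2$ is increasing on $(-\infty,5]$, and $z\le1$. Hence
$$
z-\gamma q_t(s)z^2\ \ge\ z-\gamma z^2\ \ge\ z_0-\gamma z_0^2\ \ge\ g/2-8\varepsilon.
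$$
Now (3) gives $G(v)/2-8\varepsilon N\le10L/\alpha$. ∎

**Proof of Lemma 6.** Since $q_t(s)\le\kappa$ and $|z|\le10D$, we have $\gamma q_t(s)z^2\le\varepsilon/4$. Also $L/\gamma=\Gamma$. So (3) gives $G(u)\le(b+\varepsilon/4)N+\Gamma$ at every test point $u$.

If $\|v-x\|\le8D$, take $u\in U$ within $\varepsilon/4$ of $v$. This $u$ is a test point, so
$$G(v)\le(b+\varepsilon/2)N+\Gamma.$$
As $b\le3\varepsilon$, the first case follows.

If $\|v-x\|=8D$, then $\|u-x\|\ge7D$, so $b=-\varepsilon$ and $G(v)\le\Gamma-\varepsilon N/2$. For a more distant $v$, let $v'$ be the point of $[x,v]$ at distance $8D$ from $x$. Since $G$ is concave and $G(x)=0$, we have $G(v)\le\frac{\|v-x\|}{8D}G(v')$. This proves the second case. ∎

**Proof of Proposition 7.** For a large integer $k$, set
$$
h=\frac1{2k},\qquad\varepsilon=h^2,\qquad\theta=9^{-d},\qquad m=\Big\lfloor\frac{\theta^6}{3\varepsilon}\Big\rfloor.
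$$
In each of the first $d-1$ coordinates, partition $[0,1]$ into intervals of length $\varepsilon$. In the last coordinate, partition $[1/4,3/4)$ into $k$ intervals of length $h$.

The adversary visits the resulting cells in lexicographic order and spends a phase of $m$ rounds on each. In the phase of the cell with center $a$, it plays
$$
f_t(x)=\sum_{r<d}|x_r-a_r|+\tfrac12\|x-a\|_2^2+\xi_tx_d,
$$
where the $\xi_t$ are independent uniform signs. After division by $2d$, these losses have the stated properties. We omit this factor.

The sequence has length $\Theta(k^{2d+1})$. Appending rounds cannot decrease peak regret, so we may assume that its length is $n$. Let $R_x$ be the peak regret of action $x$, let $N_x$ be its total mass, and put $R=\sum_xR_x$. It suffices to show that $\mathbb ER=\Omega(\varepsilon n)$. We may assume that $\mathbb ER\le\theta\varepsilon n/20$, since otherwise we are done.

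*Splitting time.* Give $x$ the index of its cell, using $0$ or $k+1$ as the last entry if $x_d<1/4$ or $x_d\ge3/4$. The rounds split into consecutive, possibly empty, intervals
$$
I_1^-,\dots,I_d^-,\ I_0,\ I_d^+,\dots,I_1^+.
$$
Here $I_0$ is the phase of the cell of $x$. The interval $I_r^-$ (respectively $I_r^+$) consists of the phases whose index first differs from that of $x$ in entry $r$, and is smaller (respectively larger) there. Let $V_x$ be the mass of $x$ in $I_d^-\cup I_0\cup I_d^+$.

*The first $d-1$ coordinates.* Let $I=I_r^\pm$ be non-empty, with $r<d$. Move $x_r$ by $\varepsilon/2$ towards the centers visited in $I$. Per unit of mass, this gains at least $\varepsilon/2$ during $I$ and loses at most $\varepsilon$ earlier. So the mass of $x$ in $I$ is at most $2R_x/\varepsilon$ plus twice its mass before $I$.

Each of these $2(d-1)$ intervals therefore at most triples the sum of $R_x/\varepsilon$ and the mass accumulated so far. Hence $N_x\le9^{d-1}(R_x/\varepsilon+V_x)$, and
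$$
\mathbb E\sum_xV_x\ge9\theta n-\mathbb ER/\varepsilon\ge8\theta n.
$$

Call $x$ *inner* if $x_d\in[1/8,7/8]$. For any other action, moving $x_d$ inward by $1/8$ gains at least $1/128$ per unit of mass, plus noise of mean zero. The expected mass of such actions is thus at most $128\,\mathbb ER\le2\theta n$.

Let $A$ be the expected total mass of inner actions in their intervals $I_d^\pm$, and let $B$ be the same for $I_0$. We have shown that $A+B\ge6\theta n$. In particular, $\max\{A,B\}\ge\theta n$.

*The last coordinate.* Let $g_t(x)=x_d-a_d+\xi_t$ and $\zeta=\theta h/12$. Moving an inner $x$ by $\pm\zeta$ in the last coordinate shows that, for all $\tau$,
$$
R_x\ge\zeta\Big|\sum_{t\le\tau}p_t(x)g_t(x)\Big|-\zeta^2N_x/2.
$$
A sum over an interval is a difference of two such prefix sums. Therefore
$$
Y:=\sum_{x\ \rm inner}\ \sum_{I\in\{I_d^-,I_0,I_d^+\}}\Big|\sum_{t\in I}p_t(x)g_t(x)\Big|\ \le\ 6R/\zeta+3\zeta n. \tag{7}
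$$

Suppose that $A\ge\theta n$. On each of $I_d^-$ and $I_d^+$, the difference $x_d-a_d$ has a fixed sign and magnitude at least $h/2$. Since $\xi_t$ is independent of $p_t$, we get $\mathbb EY\ge\theta hn/2$.

Suppose instead that $B\ge\theta n$. Fix a phase, and let $w_t$ be the mass that $p_t$ puts on its cell. Set $Z=\sum_tw_t\xi_t$ and $\mu=\mathbb E\sum_tw_t/m$, with sums over the phase. The terms $I_0$ of the actions in this cell contribute at least $|Z|-hm/2$ to $Y$.

We have $\mathbb EZ^2=\mathbb E\sum_tw_t^2\ge m\mu^2$. Expanding the fourth power one round at a time gives $\mathbb EZ^4\le\sum_{i\le m}(6(i-1)+1)\le3m^2$. By Hölder's inequality,
$$
\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\mu^3\sqrt{m/3}.
$$
The average of $\mu$ over the phases is $B/n\ge\theta$. Jensen's inequality and the choice of $m$ give
$$
\mathbb EY\ge n\big(\theta^3/\sqrt{3m}-h/2\big)\ge hn/2.
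$$

In both cases $\mathbb EY\ge\theta hn/2$. Substituting in (7) yields $\mathbb ER\ge\theta^2\varepsilon n/288$. Since $\varepsilon=\Theta(n^{-2/(2d+1)})$, the proposition follows. ∎

## Appendix B: Proofs for Section 4

**Proof of Lemma 10.** We treat $d\ge2$ and $d=1$ separately.

*Case $d\ge2$.* For each dyadic $D\in[\varepsilon,W/2]$, set $\rho=\varepsilon W/D$, so that $2\varepsilon\le\rho\le W$. Partition $\mathcal N(\varepsilon,D)$ into groups according to a grid of cubes of side $\rho$, and order each group arbitrarily.

There are $O(1/D)$ walls, and each meets $O(\rho^{1-d})$ cubes. The number of groups of scale $D$ is therefore
$$
O(\rho^{1-d}/D)=O\big(D^{d-2}W^{3-3d}\big)=O(W^{1-2d}),
$$
where the last step uses $d\ge2$. Together with (1), this proves the first property.

For the second property, apply Lemma 3. If it returns $D=W$, we are done. Otherwise it returns an $(\varepsilon,D)$-good point $y$. Every $x$ in the group of $y$ satisfies
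$$
F(x)\le F(a)+3\varepsilon+\rho\le F(a)+3\rho,\qquad\|x-a\|\le3D+\rho\le3W.
$$
If $\|u-x\|\ge7W$, then $\|u-a\|\ge4W$, and (2) gives $F(u)\ge F(a)+4\rho\ge F(x)+\rho$. So every point of the group is $(\rho,W)$-good.

*Case $d=1$.* Here $K=[0,1]$, and the order within a group matters. A group is specified by

- an interval $(l,r)$ between consecutive multiples of $W$;
- a dyadic $\sigma\in[2W,1]$;
- a dyadic $D\in[\varepsilon/\sigma,W/2]$;
- a direction, increasing or decreasing.

The group lists the multiples of $D$ in $(l,r)$ in that direction, and has $\rho=\sigma W\in[\varepsilon W/D,W]$. There are $O(\ell^2/W)$ groups, each with at most $W/D$ points. This proves the first property.

Let $a$ minimize $F$, and put $A=\{F\le F(a)+2\varepsilon\}$. If $A$ contains a multiple of $W$, that point lies in $\mathcal N(\varepsilon,W)$ and is $\varepsilon$-good. Otherwise $A$ lies inside one interval $(l,r)$. Define the outer slopes
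$$
\sigma_+=\frac{F(r+W)-F(r)}W,\qquad\sigma_-=\frac{F(l-W)-F(l)}W,
$$
with $\sigma_+=1$ if $r=1$, and $\sigma_-=1$ if $l=0$. Since $l,r\notin A$, convexity shows that both slopes lie in $[2W,1]$. By symmetry, assume $\sigma_+\le\sigma_-$. Let $\sigma$ be the largest dyadic number that is at most $\sigma_+$.

On $[0,r]$, all slopes of $F$ are at most $2\sigma$. The right endpoint of $A$ has value $F(a)+2\varepsilon$, so $\operatorname{diam}A\ge\varepsilon/\sigma$. Let $D$ be the largest dyadic number that is at most $\operatorname{diam}A$. Then $D\in[\varepsilon/\sigma,W/2]$, and $A$ contains a multiple $y$ of $D$. By the proof of Lemma 3, $y$ is $(\varepsilon,D)$-good.

Take the decreasing group with these parameters. The point $y$ and all points before it lie in $[y,r)$. Since $2\varepsilon\le\sigma W$, each such point $x$ satisfies
$$
F(x)\le F(y)+2\sigma W\le F(a)+3\rho.
$$
If $|u-x|\ge7W$, then $u$ lies at least $6W$ outside $[l,r]$. Both outer slopes are at least $\sigma$, so convexity gives $F(u)\ge F(a)+6\rho\ge F(x)+\rho$. Thus $x$ is $(\rho,W)$-good. ∎
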